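# Near-Optimal Pure Exploration in Zero-Sum Polymatrix Games: Many Players at the Cost of One Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noisy plays are needed to find an equilibrium of a zero-sum polymatrix game with $p$ players and at most $n$ actions each. Suppose the game has a strict pure strategy Nash equilibrium (PSNE), and let $\mathbf H$ be the largest sum of inverse squared gaps that any one player faces there. We give an algorithm that finds the PSNE with confidence $1-\delta$ in $O(\mathbf H(\log^2p\,\log n+\log(1/\delta)+\log\log \mathbf H))$ expected plays. Each player uses only its own payoffs. Even a centralized learner needs $\Omega(\mathbf H\log(1/\delta))$ plays. For arbitrary zero-sum polymatrix games, we find an $\varepsilon$-Nash equilibrium in $n\varepsilon^{-2}\,\mathrm{polylog}(pn/\delta)$ plays, which is also optimal up to log factors. In both problems the standard no-regret bound is quadratic in $p$. Finally, we show that the natural gap-dependent interpolation of the two bounds is false.

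## 1 INTRODUCTION

In best-arm identification, the cost of finding the best arm is essentially the sum of the inverse squared gaps. Maiti et al. [15] showed that the same holds for the saddle point of a two-player zero-sum game. Only the gaps in the equilibrium row and column matter, although the learner does not know where these lie. In other words, each player pays for the bandit problem it would face if its opponent were already at equilibrium, and the interaction between them is nearly free.

Competition rarely involves only two parties. Picture a country's fuel stations, each posting one price and winning or losing drivers to nearby stations. A station sees its own noisy sales and nothing else. Its best price depends on its neighbours' prices, which depend on their neighbours' prices, and so on across the map. Every price experiment also disturbs the experiments running next door. Zero-sum polymatrix games are the standard model of such networks.

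We show that interaction remains nearly free in this model. Up to log factors, the whole network can find its equilibrium among $n^p$ profiles in the time that its slowest player would need to confirm its own action.

### 1.1 Problem Setting

**Zero-sum polymatrix games.** There are $p\ge2$ players. Player $k$ has a set $\mathcal A_k$ of at least two actions, and $n=\max_k|\mathcal A_k|$. Its payoff at a pure profile $a$ is
$$u_k(a)=\sum_{l\ne k}A^{k,l}(a_k,a_l),$$
where the matrices $A^{k,l}$ are unknown. We assume that $u_k(a)\in[-1,1]$ and $\sum_ku_k(a)=0$ for all $a$. The individual pairwise games need not be zero-sum, and the network need not be sparse.

For a mixed profile $x$, let $v_k(x)=\sum_{l\neq k}A^{k,l}x_l$ be the vector of payoffs of player $k$'s actions, and let
$$\mathrm{reg}_k(x)=\max_i v_k(x)_i-\langle v_k(x),x_k\rangle .$$
The profile $x$ is an *$\varepsilon$-Nash equilibrium* if $\mathrm{reg}_k(x)\le\varepsilon$ for every $k$. We write $e_i$ for the point mass on action $i$.

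A pure profile $a^\star$ is a *strict PSNE* if the gaps $\Delta_{k,i}=u_k(a^\star)-u_k(i,a^\star_{-k})$ are positive for all $k$ and all $i\ne a_k^\star$. In that case we set
$$\mathbf H=\max_k\sum_{i\ne a_k^\star}\frac1{\Delta_{k,i}^2}.$$

**Learners.** In each round one pure profile $a$ is played, and player $k$ observes $u_k(a)+\xi_k$. Given everything earlier, including the players' random choices, $\xi_k$ is zero-mean and 1-sub-Gaussian. The noise may be correlated across players.

A learner is *$\delta$-PAC* if, on every such game, the probability that it stops and returns a profile that is not a PSNE is at most $\delta$. A *centralized* learner sees all observations and controls all players. A learner is *uncoupled* if each player's choices depend only on its own history, its private coins, and the parameters $p,n,\delta,\varepsilon$.

### 1.2 Contributions

**Pure equilibria (Theorem 1).** An uncoupled $\delta$-PAC learner finds the strict PSNE in $\mathbf H\cdot\mathrm{polylog}$ expected rounds. Its only communication is one bit per player at the end of each doubling phase, used to decide whether to stop.

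**Arbitrary games (Theorem 9).** An uncoupled learner finds an $\varepsilon$-Nash equilibrium in $n\varepsilon^{-2}\,\mathrm{polylog}(pn/\delta)$ rounds, with no communication. The guarantee holds for every player, and not only on average over players.

**Lower bounds (Theorem 12).** Both results are optimal up to log factors, even among centralized learners, and one factor of $\log p$ is unavoidable in the first. One might hope to merge the two results by truncating the gaps in $\mathbf H$ at $\varepsilon$. That bound fails by a factor of order $\sqrt p$.

To our knowledge, no earlier bound for either problem under bandit feedback is polylogarithmic in the number of players.

### 1.3 Related Work

**Matrix games.** Zhou et al. [20] proved the gap-dependent lower bound for two players. Maiti et al. [15] matched it up to log factors with a centralized algorithm that repeatedly halves the rows or columns. Ito et al. [11] identify the PSNE with uncoupled Tsallis-INF dynamics. Their dynamics are also no-regret, which ours are not, but their sample bound can exceed the optimum by a factor $\sqrt n$. Instance-dependent bounds for mixed equilibria of two-player games are studied in [14, 16]. For dueling bandits, Saad et al. [18] obtain smaller bounds when a Condorcet winner is promised to exist. Our definition of $\delta$-PAC makes no such promise.

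**Polymatrix games.** The minimax theorem and the convergence of no-regret play extend to zero-sum polymatrix games [4, 5, 7]. These arguments control the sum of the players' regrets. With bandit feedback they require about $p^2n/\varepsilon^2$ rounds for an $\varepsilon$-Nash equilibrium, and $p^2n/\Delta_{\min}^2$ rounds for the PSNE, where $\Delta_{\min}$ is the smallest gap. Summing the bounds of [11] over players would give about $\Delta_{\min}^{-1}\sum_{k,i}\Delta_{k,i}^{-1}$, which is still linear in $p$. Query bounds logarithmic in $p$ were known for the weaker notion of correlated equilibrium [10].

**Bandit techniques.** We build on several known ideas.

- Separating the action that is observed from the action that is evaluated is due to Avner et al. [3]. Rouyer and Seldin [17] identified the exponent $2/3$ for that setting. Our potential is a homogeneous variant of their regularizer, normalized implicitly as in [1].
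- Optimistically biased estimates come from [2].
- Giving one favoured expert almost zero regret is due to [8, 19].
- Bounding regret by a fraction of itself follows [11, 21].
- Cai et al. [6] also use linearity of payoffs to recover feedback for a strategy that was not played.
- The search-then-verify scheme is that of [12, 15], and our verifier is a form of successive elimination [9].

## 2 FIXED CONFIDENCE NEAR-OPTIMAL ALGORITHM

Our main result is the following.

**Theorem 1.** *Algorithm 3 is uncoupled, apart from its stopping signal, and is $\delta$-PAC. On a game with a strict PSNE, its expected number of rounds is at most*
$$c\,\mathbf H\left(\log^2p\,\log n+\log\frac1\delta+\log\log(16\mathbf H)\right),$$
*where $c$ is an absolute constant.*

Section 2.1 gives a procedure that halves the expected number of mistaken players, given a large enough guess of $\mathbf H$. Section 2.2 describes the sampling subroutine it uses. Section 2.3 removes the guess, and Section 2.4 treats two-player games.

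We write $[z]_M=\max\{-M,\min\{z,M\}\}$ for clipping. Standard facts are collected in Appendix A.

### 2.1 Algorithm with a guess of $\mathbf H$

We first state the guarantee of the subroutine Compare from Section 2.2. All players call it at the same time. Player $k$ supplies three distributions $x_k,q_k,q_k'$ on its actions. It receives an action $J_k\sim q_k$ and a number $D_k$.

**Lemma 2.** *Compare takes six rounds. Conditionally on the past of all players and on $J_k$, the variable $D_k$ has mean*
$$v_k(x)_{J_k}-\langle v_k(x),q_k'\rangle .$$
*It is sub-Gaussian about this mean with variance proxy $28$, and its second moment is at most $32$.*

Thus every player can test any action against the profile $x$, whatever the other players are testing.

Informally, each player holds a current guess $b_k$, called its *anchor*, and treats its other actions as challengers. It keeps an optimistic moving average $\mu_i$ of each challenger's advantage over the anchor. It leaves the anchor only when a smoothed maximum of these averages is clearly positive. A player with the right anchor therefore adds almost no error to the system, and the total error scales with the number of wrong anchors instead of with $p$.

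Fix a guess $B\ge n$ and a player $k$, and let $\mathcal C=\mathcal A_k\setminus\{b_k\}$. For $\mu\in\mathbb R^{\mathcal C}$, the *level* $\nu(\mu)$ is the unique $\nu>\max_i\mu_i$ satisfying
$$\sum_{i\in\mathcal C}(\nu-\mu_i)^{-2}=B .$$
From it we define
$$s_i=\nu(\mu)-\mu_i,\qquad y_i=\frac{s_i^{-3}}{\sum_js_j^{-3}},\qquad q_i=\frac12\left(y_i+\frac1{Bs_i^2}\right),\qquad\rho=\langle y,s\rangle. \tag{1}$$
Both $y$ and $q$ are distributions on $\mathcal C$. The remaining parameters are
$$L=704+\log p,\qquad\gamma=\frac1{BL},\qquad\kappa=\frac{L\sqrt B}{22},\qquad T=\lceil BL\log n\rceil,$$
together with
$$\alpha_t=\gamma(1-\gamma)^{T-t},\qquad\varphi(z)=\frac1\kappa\log\left(1+e^{\kappa z-L}\right).$$
Since $(1-\gamma)^T\le1/n$, we have $\frac12\le\sum_{t=1}^T\alpha_t\le1$.

> **Algorithm 1: Improve$(b,B)$, as run by player $k$**
>
> 1. Set $\mu_i\gets-\sqrt{|\mathcal C|/B}$ for all $i\in\mathcal C$, so that $\nu(\mu)=0$.
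> 2. For $t=1,\dots,T$:
>    - Compute $\nu=\nu(\mu)$ and $s,y,q$ from (1).
>    - Set $\lambda\gets\varphi'((1-\gamma)\nu)$ and $x_{t,k}\gets(1-\lambda)e_{b_k}+\lambda y$.
>    - Call $(J,D)\gets\mathrm{Compare}(x_{t,k},q,e_{b_k})$ and set $G\gets[D]_{1/s_J}$.
>    - Set $\hat g_i\gets\mathbb 1\{J=i\}\,G/q_i+8s_i$ for all $i\in\mathcal C$.
>    - Update $\mu\gets(1-\gamma)\mu+\gamma\hat g$.
> 3. Return a new anchor $b_k'$ drawn from $\sum_t\alpha_tx_{t,k}\big/\sum_t\alpha_t$.

Our upper bounds use the zero-sum assumption only through the following standard identities.

**Proposition 3.** *For all mixed profiles $x,x'$,*
$$\sum_k\langle v_k(x),x_k\rangle=0\qquad\text{and}\qquad\sum_k\langle v_k(x)-v_k(x'),x_k-x'_k\rangle=0 .$$
*If $a^\star$ is a strict PSNE, then it is the only Nash equilibrium, and*
$$\sum_k\langle v_k(x),e_{a_k^\star}-x_k\rangle=\sum_k\langle\Delta_k,x_k\rangle. \tag{2}$$

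*Proof.* The form $F(x,x')=\sum_k\langle v_k(x),x_k'\rangle$ is bilinear. The value $F(x,x)$ is the expected total payoff, which is zero. Applying this to $(x+x')/2$ gives $F(x,x')+F(x',x)=0$, and the second identity follows. Taking $x'=a^\star$ gives (2). At any Nash equilibrium the left side of (2) is nonpositive, which forces $x=a^\star$. ∎

For the rest of this subsection the game has a strict PSNE $a^\star$. The quantity $\rho$ will be the price of one learning step. The next proposition charges it to the unknown gaps.

**Proposition 4.** *For every $\mu$ we have $s_i\ge B^{-1/2}$ and $B^{-1/2}\le\rho\le1$. Moreover,*
$$\rho\le\sqrt{2/B}\left(\sqrt{\mathbf H}\,\langle\Delta_k,y\rangle+\mathbb 1\{b_k\ne a_k^\star\}\right).$$

*Proof.* The bound on $s_i$ follows from $\sum_is_i^{-2}=B$. Substituting in (1) gives
$$\rho=\frac{B}{\sum_is_i^{-3}}=B^{-1/2}\Big(\sum_iy_i^{2/3}\Big)^{3/2},$$
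which lies between $B^{-1/2}$ and $\sqrt{n/B}\le1$. By Hölder's inequality,
$$\sum_{i\ne a_k^\star}y_i^{2/3}=\sum_{i\ne a_k^\star}(y_i\Delta_{k,i})^{2/3}\Delta_{k,i}^{-2/3}\le\langle\Delta_k,y\rangle^{2/3}\,\mathbf H^{1/3}.$$
The term $i=a_k^\star$ is at most $1$, and it is present only if $b_k\ne a_k^\star$. Now use $(z+z')^{3/2}\le\sqrt2\,(z^{3/2}+z'^{3/2})$. ∎

Next we bound how far the level can rise under a small perturbation.

**Lemma 5.** *For $h\in\mathbb R^{\mathcal C}$, let $\omega=\sum_iy_i|h_i|$ and $Q=\sum_iy_ih_i^2/s_i$. Suppose that $|h_i|\le s_i/16$ for all $i$ and that $\omega\le1/(64\sqrt B)$. Then*
$$d=\langle y,h\rangle+8Q+32\sqrt B\,\omega^2$$
*satisfies $|d|\le2\omega$ and $\nu(\mu+h)\le\nu(\mu)+d$.*

*Proof.* The hypotheses give $8Q\le\omega/2$ and $32\sqrt B\omega^2\le\omega/2$, so $|d|\le2\omega$.

Put $z_i=(h_i-d)/s_i$. Then $z_i\le\frac1{16}+\frac1{32}<\frac12$. For $z\le\frac12$ we have
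$$(1-z)^{-2}=1+2z+z^2\,\frac{3-2z}{(1-z)^2}\le1+2z+8z^2 .$$
Therefore
$$\sum_i\big(\nu(\mu)+d-\mu_i-h_i\big)^{-2}\le B+2\Big(\sum_is_i^{-3}\Big)\Big(\langle y,h\rangle-d+4\sum_i\frac{y_i(h_i-d)^2}{s_i}\Big).$$
The last factor is nonpositive, because
$$4\sum_i\frac{y_i(h_i-d)^2}{s_i}\le8Q+8\sqrt B\,d^2\le d-\langle y,h\rangle .$$
So $\nu(\mu)+d$ exceeds every $\mu_i+h_i$ and makes the defining sum at most $B$. That sum decreases in $\nu$, which proves the claim. ∎

We now analyze one step of one player. A subscript $t$ denotes the value used in step $t$, and $\mu_{T+1},\nu_{T+1}$ are the final values. Let $x_t=(x_{t,k})_k$, and let $\mathbb E_t$ condition on the past of all players before step $t$.

**Lemma 6.** *For every player $k$ and step $t$,*
$$\mathbb E_t\,\varphi(\nu_{t+1})\le(1-\gamma)\varphi(\nu_t)+\gamma\Big(\varphi(0)+\langle v_k(x_t),x_{t,k}-e_{b_k}\rangle+120\,\lambda_t\rho_t\Big).$$

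*Proof.* Drop the subscript $t$ and put $g_i=v_k(x)_i-v_k(x)_{b_k}$. By Lemma 2 and Fact A.1, clipping at $1/s_i$ moves the conditional mean of $D$ by at most $8s_i$. Hence
$$g_i\le\mathbb E_t\,\hat g_i\le g_i+16s_i. \tag{3}$$
The updated vector is $\mu-\gamma\nu\mathbf 1+h$, where
$$h_i=\gamma(s_i+\hat g_i)=9\gamma s_i+\gamma\,\mathbb 1\{J=i\}\,G/q_i .$$

We check the hypotheses of Lemma 5. We have $1/q_i\le2Bs_i^2$, $y_i/q_i\le2$, and $|G|\le1/s_J\le\sqrt B$. These give
$$|h_i|\le\frac{11s_i}L,\qquad\omega\le\gamma(9+2|G|)\le\frac{11}{L\sqrt B}.$$
Since $L\ge704$, the lemma applies. Adding a constant to every coordinate adds the same constant to the level, so
$$\nu_{t+1}\le(1-\gamma)\nu+d,\qquad\kappa|d|\le2\kappa\omega\le1 .$$

For $\kappa|d|\le1$ and any $z$,
$$\varphi(z+d)-\varphi(z)=\frac1\kappa\log\big(1+\varphi'(z)(e^{\kappa d}-1)\big)\le\varphi'(z)(d+\kappa d^2).$$
Take $z=(1-\gamma)\nu$. Since $\varphi$ is increasing and convex,
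$$\varphi(\nu_{t+1})\le(1-\gamma)\varphi(\nu)+\gamma\varphi(0)+\lambda(d+\kappa d^2). \tag{4}$$

It remains to bound the mean of $d+\kappa d^2$. From $\mathbb E_t[G^2\mid J]\le32$ we get
$$\mathbb E_t\,\omega^2\le418\gamma^2,\qquad\mathbb E_t\,h_i^2\le\gamma^2s_i^2(162+128B)\le\frac{290\,\gamma s_i^2}L .$$
The second bound gives $8\,\mathbb E_tQ\le4\gamma\rho$. By (3), $\mathbb E_t\langle y,h\rangle\le\gamma(\langle y,g\rangle+17\rho)$. Finally,
$$(32\sqrt B+4\kappa)\,\mathbb E_t\,\omega^2\le\frac{\gamma}{\sqrt B}\left(\frac{13376}L+76\right)\le95\gamma\rho .$$
Adding these shows that $\mathbb E_t[d+\kappa d^2]\le\gamma(\langle y,g\rangle+120\rho)$. Substitute this into (4) and use $\lambda\langle y,g\rangle=\langle v_k(x),x_k-e_{b_k}\rangle$. ∎

Summing over time and over players gives the halving property.

**Lemma 7.** *Let $W(b)=|\{k:b_k\ne a_k^\star\}|$. If $B\ge1600^2\,\mathbf H$, then the output $b'$ of Improve$(b,B)$ satisfies*
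$$\mathbb E\,W(b')\le\frac{W(b)}2+\frac1{400}.$$

*Proof.* Fix a player $k$. Write $v_t=v_k(x_t)$, $w_k=\mathbb 1\{b_k\ne a_k^\star\}$, and $S_k=\mathbb E\sum_t\alpha_t\langle\Delta_k,x_{t,k}\rangle$. Unrolling Lemma 6 from $\nu_1=0$ gives
$$\mathbb E\,\varphi(\nu_{T+1})\le\varphi(0)+\mathbb E\sum_t\alpha_t\Big(\langle v_t,x_{t,k}-e_{b_k}\rangle+120\lambda_t\rho_t\Big). \tag{5}$$
We claim that
$$\mathbb E\,\varphi(\nu_{T+1})\ge\mathbb E\sum_t\alpha_t\langle v_t,e_{a_k^\star}-e_{b_k}\rangle-\frac{23\,w_k}{\sqrt B}. \tag{6}$$
If $w_k=0$, this holds because $\varphi\ge0$. If $w_k=1$, then $a_k^\star$ is a challenger. Since $\varphi(z)\ge z-L/\kappa$,
$$\varphi(\nu_{T+1})\ge\mu_{T+1,a_k^\star}-\frac{22}{\sqrt B}\ge\sum_t\alpha_t\,\hat g_{t,a_k^\star}-(1-\gamma)^T\sqrt{\frac nB}-\frac{22}{\sqrt B}.$$
Now (6) follows from (3) and $(1-\gamma)^T\le1/n$.

Proposition 4 and the inequality $\lambda_t\langle\Delta_k,y_t\rangle\le\langle\Delta_k,x_{t,k}\rangle$ give
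$$120\,\mathbb E\sum_t\alpha_t\lambda_t\rho_t\le\frac{170}{\sqrt B}\left(\sqrt{\mathbf H}\,S_k+w_k\right).$$
Also $\varphi(0)\le e^{-L}/\kappa\le1/(p\sqrt B)$. Comparing (5) with (6), we obtain
$$\mathbb E\sum_t\alpha_t\langle v_t,e_{a_k^\star}-x_{t,k}\rangle\le\frac1{\sqrt B}\left(200\sqrt{\mathbf H}\,S_k+200\,w_k+\frac1p\right).$$

Sum this over $k$ and put $S=\sum_kS_k$. By (2), the left sides add up to exactly $S$. Since $200\sqrt{\mathbf H/B}\le1/8$, it follows that
$$S\le\frac2{\sqrt B}\big(200\,W(b)+1\big).$$
Every nonzero gap is at least $\mathbf H^{-1/2}$, and $\sum_t\alpha_t\ge\frac12$. Hence $\mathbb E\,W(b')\le2\sqrt{\mathbf H}\,S\le(200\,W(b)+1)/400$. ∎

### 2.2 Compare Subroutine

If the players took turns exploring, we would lose a factor of $p$. Instead they all explore at once, and each cancels the others' exploration by linear extrapolation.

> **Algorithm 2: Compare$(x_k,q_k,q_k')$, as run by player $k$**
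>
> 1. Draw $I_k\sim x_k$, $J_k\sim q_k$ and a fair coin, independently.
> 2. In the first round, play $J_k$. Call the observation $X$.
> 3. In the next two rounds, play $(J_k,I_k)$ on heads and $(I_k,J_k)$ on tails. Call the observation from the round assigned to $J_k$ by the name $\tilde X$.
> 4. Set $Y\gets2\tilde X-X$.
> 5. Repeat steps 1–4 with fresh draws and with $q_k'$ in place of $q_k$, obtaining $Y'$.
> 6. Return the first draw $J_k$ and $D_k=Y-Y'$.

*Proof of Lemma 2.* Condition on the past, on all the draws $I,J$ in step 1, and on player $k$'s coin. In the round that produces $\tilde X$, each other player $l$ plays $I_l$ or $J_l$ with probability $\frac12$ each. Since $u_k$ is a sum of pairwise terms, $\tilde X$ has mean
$$\tfrac12\,u_k(J_k,I_{-k})+\tfrac12\,u_k(J_k,J_{-k}).$$
The mean of $X$ is $u_k(J_k,J_{-k})$, so the mean of $Y$ is $u_k(J_k,I_{-k})$. Given only the past and $J_k$, the mean of $Y$ is therefore $v_k(x)_{J_k}$.

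The variable $Y$ is the sum of a quantity in $[-3,3]$ and conditionally centered noise with variance proxy $5$. By Hoeffding's lemma it has variance proxy $9+5=14$. In the same way, given everything before step 5, $Y'$ has mean $\langle v_k(x),q_k'\rangle$ and variance proxy $14$.

So $D_k$ has the stated mean and variance proxy $28$. Its mean is at most $2$ in absolute value, so its second moment is at most $32$. ∎

### 2.3 Algorithm without the knowledge of $\mathbf H$

We use a verification procedure with the following guarantee. It is described and analyzed in Appendix B.

**Lemma 8.** *Verify$(b,B,\delta')$ takes $O(B\log(pn\log(2B)/\delta'))$ rounds. If $b$ is not a strict PSNE, it accepts with probability at most $\delta'$. If $b=a^\star$ and $B\ge\mathbf H$, it accepts with probability at least $1-\delta'$.*

> **Algorithm 3**
>
> For $r=1,2,\dots$:
>
> 1. Set $B_r\gets n2^r$ and $\delta_r\gets\delta/(16r^2)$, and let $b$ be any profile.
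> 2. Repeat $\lceil\log_2(32p)\rceil$ times: $b\gets\mathrm{Improve}(b,B_r)$.
> 3. If Verify$(b,B_r,\delta_r)$ accepts, return $b$.

*Proof of Theorem 1.* By Lemma 8, a wrong profile is returned with probability at most $\sum_r\delta_r\le\delta$ on any game. The length of every call depends only on $p,n,\delta$ and $r$. The players therefore stay synchronized, and they share only the outcome of Verify.

Suppose a strict PSNE exists. Gaps are at most $2$, so $\mathbf H\ge(n-1)/4\ge n/8$. Let $r_0$ be the first phase with $B_r\ge1600^2\mathbf H$. Then $B_{r_0}=O(\mathbf H)$ and $r_0=O(\log(16\mathbf H))$.

In any phase $r\ge r_0$, iterating Lemma 7 gives
$$\mathbb P(b\ne a^\star)\le\mathbb E\,W(b)\le\frac1{32}+\frac1{200}\le\frac1{16}$$
after step 2. Such a phase therefore ends the algorithm with probability at least $7/8$, whatever happened before.

Let $K=\log^2p\,\log n+\log(1/\delta)$. Each call to Improve takes $6T=O(B_r\log p\,\log n)$ rounds, so phase $r$ takes $O(B_r(K+\log r))$ rounds. The expected total is at most a constant times
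$$\sum_{r\le r_0}B_r(K+\log r_0)+\sum_{j\ge1}8^{-j}\,2^jB_{r_0}\big(K+\log(r_0+j)\big)=O\big(\mathbf H(K+\log r_0)\big).\qquad∎$$

### 2.4 Matrix Games and Dueling Bandits

A noisy matrix game $A$ is the case $p=2$ with $u_1=A=-u_2$ and $\xi_2=-\xi_1$. One round is one sample of an entry. The complexity $\mathbf H_1$ of [15, 20] is the sum of the two players' terms, so $\mathbf H\le\mathbf H_1\le2\mathbf H$.

Theorem 1 thus gives $O(\mathbf H_1(\log(n/\delta)+\log\log(16\mathbf H_1)))$ expected samples with uncoupled players. This removes the factor $\sqrt n$ from the uncoupled bound of [11]. For a preference matrix $\mathbf P$, taking $A=2\mathbf P-1$ gives the same bound for identifying a Condorcet winner.

## 3 GAMES WITHOUT A PURE EQUILIBRIUM

A large network may have no PSNE. Anchoring also removes the polynomial dependence on $p$ in this case.

**Theorem 9.** *Let $\varepsilon,\delta\in(0,1)$. On every zero-sum polymatrix game, Algorithm 4 returns an $\varepsilon$-Nash equilibrium with probability at least $1-\delta$. It is uncoupled, and its number of rounds is*
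$$O\left(\frac n{\varepsilon^2}\,\log^3\frac p\delta\,\log\frac{pn}\delta\right).$$

The anchor $b$ is now a mixed profile, and each player charges itself a toll $\chi$ for leaving it. Players who are already nearly best-responding then tend to stay put. We measure progress by the total regret in excess of a threshold $\beta$:
$$\mathcal E_\beta(x)=\sum_k\big(\mathrm{reg}_k(x)-\beta\big)_+ .$$
Each stage halves this excess while raising $\beta$ slightly. In this section we set
$$R=1+\Big\lceil\log_2\frac p\delta\Big\rceil,\quad\sigma=\frac\varepsilon{30R},\quad\eta=\frac\sigma{100n},\quad L=\log\frac{pn}\delta,\quad T=\Big\lceil\frac L{\eta\sigma}\Big\rceil .$$

> **Algorithm 4, as run by player $k$**
>
> 1. Let $b_k$ be any mixed strategy.
> 2. For $r=1,\dots,R$:
>    - Set $\beta\gets18(r-1)\sigma$, $\chi\gets\beta+14\sigma$, and $w_i\gets e^{-L}$ for all $i\in\mathcal A_k$.
>    - For $t=1,\dots,T$:
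>      - Set $\pi_i\gets w_i/(1+\sum_jw_j)$, $\lambda_{t,k}\gets\sum_i\pi_i$, and $x_{t,k}\gets(1-\lambda_{t,k})b_k+\pi$.
>      - Call $(J,D)\gets\mathrm{Compare}(x_{t,k},\mathrm{uniform},b_k)$.
>      - For all $i$, set $\hat g_i\gets|\mathcal A_k|\,\mathbb 1\{J=i\}\,[D]_{8/\sigma}$ and $w_i\gets w_ie^{\eta(\hat g_i-\chi)}$.
>    - Set $b_k\gets\frac1T\sum_tx_{t,k}$.
> 3. Return $b_k$.

Fix a stage and condition on its initial anchor $b$. Let $\bar x$ and $\bar\lambda_k$ be the averages of $x_t$ and $\lambda_{t,k}$ over the stage. Define
$$G_k=\max_iv_k(\bar x)_i-\langle v_k(\bar x),b_k\rangle,\qquad P_k=\frac1T\sum_t\langle v_k(x_t),x_{t,k}-b_k\rangle .$$
We begin with a guarantee for one player.

**Lemma 10.** *For every $k$,*
$$\mathbb E\,(G_k-\chi-4\sigma)_++(\chi-2\sigma)\,\mathbb E\,\bar\lambda_k\le\mathbb E\,P_k+\frac{2\sigma\delta}p .$$

*Proof.* Let $g_{t,i}=v_k(x_t)_i-\langle v_k(x_t),b_k\rangle$. Lemma 2 and Fact A.1 give
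$$|\mathbb E_t\,\hat g_{t,i}-g_{t,i}|\le\sigma,\qquad\mathbb E_t\,\hat g_{t,i}^2\le32n,\qquad\eta|\hat g_{t,i}|\le0.08 .$$
We also have $0\le\chi\le1$ and $|g_{t,i}|\le2$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_t\,e^{\eta(\hat g_{t,i}-\chi)}\le1+\eta(g_{t,i}-\chi+2\sigma),\qquad\mathbb E_t\,e^{\eta(g_{t,i}-\hat g_{t,i})}\le e^{2\eta\sigma}. \tag{7}$$

Let $\Phi_t=\eta^{-1}\log(1+\sum_iw_{t,i})$. The first inequality in (7), with $\log(1+z)\le z$, yields
$$\mathbb E_t\,\Phi_{t+1}-\Phi_t\le\sum_i\pi_{t,i}(g_{t,i}-\chi+2\sigma)=\langle v_k(x_t),x_{t,k}-b_k\rangle-(\chi-2\sigma)\lambda_{t,k}.$$
Since $\Phi_1\le ne^{-L}/\eta$, summing gives
$$\mathbb E\,\Phi_{T+1}\le\frac{ne^{-L}}\eta+T\,\mathbb E\big[P_k-(\chi-2\sigma)\bar\lambda_k\big].$$

For a lower bound, let $M_i=\sum_t(g_{t,i}-\hat g_{t,i})-3\sigma T$. The second inequality in (7) gives
$$\mathbb E\,(M_i)_+\le\frac{\mathbb E\,e^{\eta M_i}}\eta\le\frac{e^{-L}}\eta .$$
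By linearity of $v_k$, we have $\max_i\sum_tg_{t,i}=TG_k$. Since $L/\eta\le\sigma T$,
$$\Phi_{T+1}\ge\Big(\max_i\sum_t(\hat g_{t,i}-\chi)-\sigma T\Big)_+\ge T(G_k-\chi-4\sigma)_+-\sum_i(M_i)_+ .$$
Combine the two bounds and divide by $T$. The error term is $2ne^{-L}/(\eta T)\le2\sigma\delta/p$. ∎

The next lemma shows that the new excess is controlled by how much the players move, and that their movement is controlled by the old excess.

**Lemma 11.** *In every stage,*
$$\mathbb E\,\mathcal E_{\beta+18\sigma}(\bar x)\le\min\left\{6\sigma p,\ \tfrac12\mathcal E_\beta(b)\right\}+3\sigma\delta .$$

*Proof.* Put $\beta'=\beta+18\sigma=\chi+4\sigma$, $\Lambda=\mathbb E\sum_k\bar\lambda_k$, and $\Gamma_k=\langle v_k(\bar x),\bar x_k-b_k\rangle$. By the first identity in Proposition 3, both $\sum_kP_k$ and $\sum_k\Gamma_k$ equal $-\sum_k\langle v_k(\bar x),b_k\rangle$. Summing Lemma 10 therefore gives
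$$\mathbb E\sum_k(G_k-\beta')_++(\beta+12\sigma)\Lambda\le\mathbb E\sum_k\Gamma_k+2\sigma\delta. \tag{8}$$

We have $\bar x_k=(1-\bar\lambda_k)b_k+\bar\pi_k$, where $\bar\pi_k\ge0$ has total mass $\bar\lambda_k\le1$. Hence $\Gamma_k\le\bar\lambda_kG_k$. Also $\mathrm{reg}_k(\bar x)=G_k-\Gamma_k$. We claim that
$$\big(\mathrm{reg}_k(\bar x)-\beta'\big)_+\le(G_k-\beta')_+-\Gamma_k+\beta'\bar\lambda_k .$$
Indeed, the right side is at least $G_k-\beta'-\Gamma_k$. It is also nonnegative, because $(G_k-\beta')_+\ge\bar\lambda_k(G_k-\beta')$. Summing over $k$ and using (8),
$$\mathbb E\,\mathcal E_{\beta'}(\bar x)\le6\sigma\Lambda+2\sigma\delta. \tag{9}$$

Clearly $\Lambda\le p$. For a second bound on $\Lambda$, the second identity in Proposition 3 gives
$$\sum_k\Gamma_k=\sum_k\langle v_k(b),\bar x_k-b_k\rangle\le\sum_k\bar\lambda_k\,\mathrm{reg}_k(b)\le\mathcal E_\beta(b)+\beta\sum_k\bar\lambda_k .$$
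With (8), this yields $12\sigma\Lambda\le\mathcal E_\beta(b)+2\sigma\delta$. Substitute both bounds on $\Lambda$ into (9). ∎

*Proof of Theorem 9.* Use the first bound of Lemma 11 in stage 1 and the second bound in all later stages. The output $b$ satisfies
$$\mathbb E\,\mathcal E_{18R\sigma}(b)\le6\sigma p\,2^{1-R}+6\sigma\delta\le12\sigma\delta .$$
By Markov's inequality, with probability at least $1-\delta$ every player has $\mathrm{reg}_k(b)\le18R\sigma+12\sigma\le\varepsilon$. The number of rounds is $6RT=O(nR^3L/\varepsilon^2)$. ∎

## 4 LOWER BOUNDS

In this section the noise is standard Gaussian and independent across players and rounds. Learners may be centralized. For a game with a strict PSNE, define the truncated complexity
$$\mathbf H_\varepsilon=\max_k\sum_{i\ne a_k^\star}\max\{\Delta_{k,i},\varepsilon\}^{-2}.$$

**Theorem 12.** *Let $\tau$ be the number of rounds and let $\delta\le0.1$. There is an absolute constant $c>0$ for which the following hold.*

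1. *On every game with payoffs in $[-\frac14,\frac14]$ and a strict PSNE, every $\delta$-PAC learner has $\mathbb E\,\tau\ge\mathbf H\log\frac1{2.4\delta}$.*
2. *For every even $p\ge4$ and every $\Delta\in(0,1]$, every $\delta$-PAC learner has $\mathbb E\,\tau\ge c\,\mathbf H\log p$ on some game with $\mathbf H=\Delta^{-2}$.*
3. *Let $n\ge21$, $\varepsilon\le1/32$ and $p=1+\lceil n/\varepsilon^2\rceil$. Suppose a learner returns an $\varepsilon$-Nash equilibrium with probability at least $0.9$ on every game. Then $\mathbb E\,\tau\ge cn/\varepsilon^2$ on some game that has a strict PSNE and $\mathbf H_\varepsilon\le\max\{64n,\varepsilon^{-2}\}$.*

With $\varepsilon=n^{-1/2}$, part 3 gives a lower bound of order $\sqrt p\,\mathbf H_\varepsilon$. So Theorems 1 and 9 have no common generalization of the form $\mathbf H_\varepsilon\cdot\mathrm{polylog}(pn/\varepsilon)$.

*Proof.* **Part 1.** Assume that $\mathbb E\,\tau<\infty$. Fix $k$, an action $i\ne a_k^\star$, and $\theta\in(\Delta_{k,i},\frac34]$. Add $\theta\,\mathbb 1\{a_k=i\}$ to $u_k$ and subtract it from one other player's payoff. The result is a valid game in which $a^\star$ is not a PSNE.

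The learner returns $a^\star$ with probability at least $1-\delta$ in the original game and at most $\delta$ in the new one. Let $N_{k,i}$ count the rounds with $a_k=i$. Fact A.3 gives $\theta^2\,\mathbb E\,N_{k,i}\ge\log\frac1{2.4\delta}$. Let $\theta$ decrease to $\Delta_{k,i}$, sum over $i$, and maximize over $k$.

In the remaining parts, suppose that $\mathbb E\,\tau\le M$ on every game of the family considered. By Markov's inequality, the learner then returns a correct answer within $t=\lfloor4M\rfloor$ rounds with probability at least $0.65$.

**Part 2.** Give every player the actions $\pm1$. For hidden signs $z\in\{\pm1\}^{p/2}$, set
$$u_{2j-1}=-u_{2j}=\tfrac\Delta2\,(z_ja_{2j-1}-a_{2j}).$$
All gaps equal $\Delta$, and the PSNE reveals $z$. Whatever is played, one round is equivalent to two independent $N(z_j\Delta/2,1)$ samples for each $j$.

Let $\Psi$ be the standard Gaussian upper tail. Under a uniform prior on $z$, no rule succeeds after $t$ rounds with probability above $(1-\Psi(\Delta\sqrt{t/2}))^{p/2}$. For this to be at least $0.65$ we need $\Psi(\Delta\sqrt{t/2})\le1/p$. Hence $t=\Omega(\Delta^{-2}\log p)$.

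**Part 3.** There is a hub, player $0$, with actions $\{1,\dots,n\}$, and there are $m=p-1$ leaves with actions $\pm1$. The hidden parameters are $i\in\{2,\dots,n\}$ and $z\in\{\pm1\}^m$. Let $f(j)=4\varepsilon\,\mathbb 1\{j=i\}$. Let $w(1)=\frac14$, and $w(j)=\frac12$ for $j\ne1$. With $C(a)=\frac1m\sum_lz_la_l$, set
$$u_l(a)=\frac{w(a_0)z_la_l-f(a_0)}m,\qquad u_0(a)=-\sum_lu_l(a)=f(a_0)-w(a_0)C(a).$$
Action $z_l$ is strictly dominant for leaf $l$. When $C=1$, the hub prefers action $1$ to every other action by at least $\frac14-4\varepsilon\ge\frac18$. So there is a strict PSNE, and $\mathbf H_\varepsilon\le\max\{64n,\varepsilon^{-2}\}$.

Extend $C$ linearly to mixed profiles. If $C(x)\le4\varepsilon$, then action $i$ beats every other hub action by at least $3\varepsilon$. Every $\varepsilon$-Nash equilibrium therefore satisfies $C(x)>4\varepsilon$ or $x_0(i)\ge\frac23$.

Draw $(i,z)$ uniformly, and run the learner for at most $t$ rounds on the all-zero game. Its behaviour there is independent of $(i,z)$. By Chebyshev's inequality, it outputs a profile satisfying one of the two conditions with probability at most
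$$\frac1{16\varepsilon^2m}+\frac1{n-1}\le0.06 .$$
For any fixed profile $a$, we have $u_0(a)^2\le2f(a_0)^2+C(a)^2/2$ and $\sum_lu_l(a)^2\le1/m$. Averaging over $(i,z)$ gives
$$\frac12\,\mathbb E\sum_ku_k(a)^2\le\frac{16\varepsilon^2}{n-1}+\frac3{4m}\le\frac{18\varepsilon^2}n .$$
By Fact A.3 and Jensen's inequality, the average success probability on the true games is at most $0.06+3\varepsilon\sqrt{t/n}$. This must be at least $0.65$, so $t=\Omega(n/\varepsilon^2)$. ∎

## 5 CONCLUSION

In a zero-sum polymatrix game, finding a strict PSNE costs as much as the hardest single player's bandit problem, up to log factors. Finding an $\varepsilon$-Nash equilibrium costs as much as one worst-case bandit problem, again up to log factors. Neither task requires central control.

Three questions remain. First, our upper bound contains $\log^2p\,\log n$ where the lower bound has $\log p$. We have not closed this gap, nor have we optimized the constants. Second, Theorem 12 rules out $\mathbf H_\varepsilon$ as the instance complexity of approximate equilibria, and the correct quantity is unknown. Third, if each observed payoff is charged separately, one may ask whether the sum of the players' complexities suffices.

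## A Technical Lemmas

**Fact A.1 (Clipping).** For $M>0$, we have $|\mathbb E\,[D]_M-\mathbb E\,D|\le\mathbb E\,D^2/(4M)$. This follows from $|z|-M\le z^2/(4M)$.

**Fact A.2 (Martingale tail bound).** Suppose that each of $Z_1,\dots,Z_m$ has conditional mean $\theta$ and conditional variance proxy $V$ given the past. Then their average is at least $\theta+\epsilon$ with probability at most $e^{-m\epsilon^2/(2V)}$. The same bound holds for the lower tail.

**Fact A.3 (Change of measure; [13, Lemma 1], with profiles as arms).** Let $\mathbb P,\mathbb P'$ be the laws of a learner on games $u,u'$ with independent standard Gaussian noise. Let $\tau$ be a $\mathbb P$-almost surely finite stopping time, and let $E\subseteq\{\tau<\infty\}$ be an event determined by time $\tau$. Then
$$\frac12\,\mathbb E\sum_{t\le\tau}\sum_k\big(u_k(a_t)-u_k'(a_t)\big)^2\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big).$$
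The binary relative entropy satisfies $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$ and $\mathrm{kl}(\alpha,\alpha')\ge2(\alpha-\alpha')^2$.

## B Verification Algorithm

Let $\ell=\lceil\log_2(2\sqrt B)\rceil$ and $\Lambda=\log(pn(\ell+1)/\delta')$. The procedure makes exactly $\lceil1216B\Lambda\rceil$ calls to Compare, always with $x_k=q_k'=e_{b_k}$. A player that finishes early uses $q_k=e_{b_k}$ in the remaining calls. A player that runs out of calls abandons its tests.

> **Algorithm 5: Verify$(b,B,\delta')$, as run by player $k$**
>
> 1. For each action $i\ne b_k$ in turn, and for $j=0,\dots,\ell$:
>    - Average $-D_k$ over $\lceil56\cdot4^j\Lambda\rceil$ fresh calls with $q_k=e_i$.
>    - If the average is at least $2^{-j}$, declare $i$ cleared and move to the next action.
> 2. Report whether every action was cleared. The profile is accepted if all players report yes.

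*Proof of Lemma 8.* The number of rounds is as claimed by construction. By Lemma 2, each sample for action $i$ has conditional mean $\theta=u_k(b)-u_k(i,b_{-k})$ and variance proxy $28$, whatever the other players are testing. By Fact A.2, the average at level $j$ deviates from $\theta$ by at least $2^{-j}$ in a given direction with probability at most $e^{-\Lambda}$.

If $b$ is not a strict PSNE, some action has $\theta\le0$. It is cleared with probability at most $(\ell+1)e^{-\Lambda}\le\delta'$.

Now let $b=a^\star$ and $B\ge\mathbf H$. For each player $k$ and action $i\neq b_k$, let $j_i$ be the least $j\ge0$ with $2^{1-j}\le\Delta_{k,i}$. Since $B^{-1/2}\le\Delta_{k,i}\le2$, we have $j_i\le\ell$ and $4^{j_i}\le16/\Delta_{k,i}^2$. With probability at least $1-pne^{-\Lambda}\ge1-\delta'$, no action of any player fails its test at level $j_i$. On this event player $k$ needs at most
$$\sum_{i\ne b_k}\sum_{j\le j_i}57\cdot4^j\Lambda\le1216\,\Lambda\sum_{i\ne b_k}\Delta_{k,i}^{-2}\le1216\,B\Lambda$$
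calls. Every player therefore clears all of its actions, and the profile is accepted. ∎
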